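# The Minimum Extended Delivery Time of Long Non-work-preserving Packets under an Average Power Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secondary user that follows the non-work-preserving strategy loses all progress on a packet whenever the primary user returns. At constant transmit power, the mean extended delivery time (EDT) is then exponential in the packet size $H$. We determine how far this can be improved when only the average power is limited. We assume on/off Markov primary traffic with a mean idle period of $\mu$ symbols, a Gaussian channel with i.i.d. fading known to the receiver, and ideal error detection. As $H\to\infty$, the minimum mean EDT of an $H$-nat packet is asymptotic to an explicit constant times $\sqrt H\exp\sqrt{2H/\mu}$. The lower bound covers all codes, with feedback and with any causal sensing and power control. It is attained under imperfect periodic sensing by codewords drawn with a power that rises exponentially during each attempt. We also find the optimal exponent under a growing peak power limit. Finally, for a first-in-first-out queue with Poisson arrivals and a long-run power constraint, we obtain the asymptotic stability threshold and the two leading terms of the logarithm of the minimum mean delay.

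## I. Introduction

Cognitive radio lets a secondary user (SU) borrow a licensed channel while its primary user (PU) is silent. In the interweave implementation the SU leaves as soon as the PU returns, so one packet may need many attempts. The time to deliver the packet, including all waiting and all failed attempts, is the extended delivery time (EDT) [1]. Under the non-work-preserving strategy nothing is kept from a failed attempt, and the whole packet has to pass through a single idle period. In this paper, we ask how small the EDT of a long packet can be under this strategy for a given average transmit power.

### A. Previous Work

Usman, Yang and Alouini [2] derived the EDT distribution of this strategy under continuous and periodic sensing, and applied it to the secondary queue. They take the transmission time of a packet of size $H$ to be $T_{tr}=H/C_{\rm erg}$, where $C_{\rm erg}$ is the ergodic capacity at constant power. With perfect periodic sensing and the PU initially off, their mean EDT [2, Eq. (35)] is

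$$
\left(e^{T_{tr}/\mu}-1\right)\left(\mu+\frac{T_s}{1-\beta}\right). \tag{1}
$$

Here $\mu$ is the mean idle period, $T_s$ is the sensing period, and $\beta$ is the probability that a busy channel is also busy $T_s$ later. This is exponential in $H$ however good the sensing is. The work-preserving strategy [3] avoids such growth, but needs a receiver that keeps partial packets.

The same growth underlies the heavy-tailed delays of restarted jobs [4] and retransmitted documents [5] of random size. Yang *et al.* [6] study such tails for coded transmission over erasure channels. Transmit power is not a design variable in these works.

A single attempt is one use of a channel that dies at a random time. Varshney, Mitter and Goyal [7] optimize block lengths for such channels. Zeng, Zhang and Cui [8] minimize the outage probability of one attempt, charging the energy of the entire codeword, and show that the best power profile under i.i.d. fading is non-increasing. Decreasing profiles are also used in [9], to protect a PU that returns unnoticed. Increasing profiles appear when a later stage is paid for only if it is reached, as in processor speed scheduling [10] and power allocation across hybrid ARQ rounds [11].

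### B. Contribution

We keep the traffic model and restart rule of [2], and optimize the code, the power and the sensing. Let $P$ be the average power, and let $\kappa$ be the mean logarithm of the fading power gain. With no peak limit, we prove that the minimum mean EDT is $(1+o(1))D^*$ as $H\to\infty$, where

$$
D^*=\frac{2\mu\sinh\frac1{2\mu}}{Pe^{\kappa}}\;\sqrt{2\mu H}\;\exp\sqrt{2H/\mu} \tag{2}
$$

(Theorems 1 and 2). Thus the exponent in (1) can be reduced to the order of its square root, and no further. The mean busy period, the sensing period and the missed detection probability do not appear in (2). We have not found an earlier bound, upper or lower, of this order.

The same method gives three further results.

- When the energy used by each time $t$ is at most $Pt$, we bound the whole EDT distribution. For random packet sizes known at both ends, we then determine which EDT moments can be made finite (Corollaries 1 and 2).
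- We find the optimal exponent under a peak limit that grows with $H$ (Theorem 3). Under a fixed peak limit the mean EDT remains exponential.
- We find the asymptotic stability threshold and the delay exponent of the secondary queue (Theorem 4).

Our construction applies the principle of [10], [11] inside an attempt and uses Shannon's volume argument [12]. The relation $H\approx\frac\mu2\ln^2D^*$ parallels the squared-logarithm entropy of ellipsoids with geometrically decreasing axes [13]. The lower bound uses a Hölder inequality in the manner of Arimoto's strong converse [14], [15]. The step specific to restart is an identity that turns the energy wasted in failed attempts into an ellipsoidal constraint on the successful one.

Section II sets up the model. Section III treats a single packet, Section IV treats the queue, and Section V concludes. Two technical lemmas are proved in the Appendix.

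## II. System Model and Problem Formulation

Time is measured in complex channel symbols, so for bandwidth $W$ and times in seconds one should read $W\mu$ for $\mu$. The PU is a two-state continuous-time Markov chain with mean busy period $\lambda$ and mean idle period $\mu$. The packet is uniform on $\{1,\dots,M\}$, has size $H=\ln M$, and arrives at time $0$.

At any integer time at which the PU is off, the SU may open one *attempt*. Its $i$th symbol is received as

$$
Y_i=G_iX_i+Z_i .
$$

The noise samples are i.i.d. $\mathcal{CN}(0,1)$. The fading coefficients are i.i.d. across symbols and attempts and are known to the receiver. Noise, fading, packet and PU are independent. We write $g=|G|^2$ and assume

$$
E[g]=1,\qquad \kappa=E[\ln g]>-\infty .
$$

This includes Rayleigh fading and the unfaded channel.

The symbol $X_i$ is radiated at power $|X_i|^2$ for one time unit. If the PU returns, radiation stops instantly, the current symbol is lost, and the attempt fails. The transmitter may also abandon an attempt at the end of any symbol.

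The non-work-preserving rule is a restriction on the receiver. After the $n$th symbol of an attempt, it may form an estimate $\phi_n(Y^n,G^n)$ of the packet from that attempt alone. The maps $\phi_n$ are the same in every attempt. Wrong estimates are detected at no cost, and the EDT $T$ is the first time at which an estimate is correct. Our codes make little use of this detection, since their first complete attempt is decoded correctly with probability tending to one.

A *scheme* consists of the maps $\phi_n$ and a causal, possibly randomized, transmitter.

- In the lower bounds, the transmitter observes the PU continuously. It learns $G_i$ just before choosing $X_i$, and learns $Y_i$ afterwards.
- In the constructions, the receiver sends back only an acknowledgment of delivery. Between attempts the SU senses every $T_s$ symbols, with $T_s$ an integer. A free channel is missed with probability $p_e<1$, independently each time, and a busy channel is never reported free.

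Let $J(t)$ be the energy radiated in $[0,t]$. We consider the *mean constraint*

$$
E[J(T)]\le P\,E[T] \tag{3}
$$

and the stronger *running constraint*

$$
J(t)\le Pt\quad\text{for all }t\ge0,\text{ almost surely.} \tag{4}
$$

A transmitter that never exceeds power $P$ satisfies both.

All limits are taken as $H\to\infty$, with $\lambda,\mu,T_s,p_e,P$ and the fading law fixed. We use the notation

$$
a=\frac1\mu,\qquad c=\frac{e^a-1}{a}>1,\qquad \nu=\sqrt{2\mu H},\qquad h=a\nu=\sqrt{2H/\mu}.
$$

Then $H=a\nu^2/2$, and (2) reads $D^*=\mathcal E^*/P$ with

$$
\mathcal E^*=c\,\nu\,e^{a\nu-a/2-\kappa}. \tag{5}
$$

## III. Extended Delivery Time Analysis

In this section, we first bound the EDT of an arbitrary scheme from below and then construct a scheme that meets the bound. We go on to the EDT distribution, random packet sizes and limited peak power.

### A. Lower Bound

For the inputs of an attempt, define

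$$
w_j=ce^{aj}-1>0\quad(j\ge0),\qquad A_n=\sum_{i=1}^n w_{n-i}|X_i|^2 .
$$

For a fixed word of length $n$, $A_n$ is the mean energy wasted per completed attempt. For $s\in(0,1]$ and $\sigma>0$, put $b=b(\sigma)=\max(1,\sqrt\sigma)$ and

$$
\Lambda_s(\sigma)=\frac1s\ln\frac{E[(b+g\sigma)^s]}{1+s(1-1/b)}\;\le\;\ln(b+\sigma). \tag{6}
$$

The inequality follows from Jensen's inequality.

**Lemma 1.** *Let $s\in(0,1]$ and $r=s/(1+s)$. Let $\mathcal E$, $(\sigma_j)_{j\ge0}$ and $(u_n)_{n\ge1}$ be positive numbers such that, for every $n$ and all permitted inputs,*

$$
A_n\le\mathcal E\quad\Longrightarrow\quad\sum_{i=1}^n\frac{|X_i|^2}{\sigma_{n-i}}\le u_n. \tag{7}
$$

*Define*

$$
I_n=u_n+\sum_{j=0}^{n-1}\Lambda_s(\sigma_j),\qquad v=\sum_{n\ge1}e^{-an}\min\left\{1,e^{-r(H-I_n)}\right\}.
$$

*Then every scheme satisfies*

$$
\frac{E[J(T)]}{\mathcal E}+2\sqrt{v\,E[T]}\ge1. \tag{8}
$$

*If the scheme obeys (4) and $v<1$, then also*

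$$
\Pr[T>t]\ge(1-v)^t\,e^{-Pt/\mathcal E}\qquad(t\ge0). \tag{9}
$$

*Proof.* **Step 1: wasted energy.** Consider one attempt. Condition on the packet value $m$, on the history up to the opening of the attempt, and on the transmitter's private randomness.

Imagine the attempt running with a PU that never returns, and set the inputs to zero after success or abandonment. Each $X_i$ is then a function of $(Y^{i-1},G^i)$. Let $\tau$ be the symbol at which this virtual attempt succeeds, with $\tau=\infty$ if it does not.

The real attempt is the virtual one cut off at an independent exponential time $L$ of mean $\mu$. Its success probability is $E[e^{-a\tau}]$. Let $\xi$ be the energy it uses if it fails, and let $\xi=0$ if it succeeds. Given a virtual attempt with $\tau<\infty$, the energy scheduled at time $t$ is both spent and wasted exactly when $t<L<\tau$. The conditional mean of $\xi$ is therefore

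$$
\sum_{i=1}^{\tau}|X_i|^2\int_{i-1}^{i}\left(e^{-at}-e^{-a\tau}\right)dt=e^{-a\tau}A_\tau .
$$

Separating the cases $A_\tau>\mathcal E$ and $A_\tau\le\mathcal E$ gives

$$
\Pr[\text{success}]\le\frac{E[\xi]}{\mathcal E}+\sum_{n\ge1}e^{-an}\Pr[\Gamma_n], \tag{10}
$$

where $\Gamma_n=\{\phi_n(Y^n,G^n)=m,\ A_n\le\mathcal E\}$ refers to the virtual attempt.

**Step 2: decoding with little wasted energy.** Write $b_j=b(\sigma_j)$. Let $Q_n$ be the law under which $G^n$ has its true distribution and, given $G^n$, the $Y_i$ are independent $\mathcal{CN}(0,b_{n-i}+g_i\sigma_{n-i})$. This law does not depend on $m$ or on the history.

The true conditional density of $Y^n$ given $G^n$ is $\prod_i\pi^{-1}e^{-|Y_i-G_iX_i|^2}$. Hence the likelihood ratio $R$ of the true law to $Q_n$ satisfies

$$
\ln R=\sum_{i=1}^n\left[\ln(b_{n-i}+g_i\sigma_{n-i})+\frac{|Y_i|^2}{b_{n-i}+g_i\sigma_{n-i}}-|Z_i|^2\right].
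$$

The Cauchy–Schwarz inequality gives $|GX+Z|^2\le(b+g\sigma)(|X|^2/\sigma+|Z|^2/b)$. By (7), on $\Gamma_n$ we have

$$
\ln R\le u_n+\sum_{i=1}^n\left[\ln(b_{n-i}+g_i\sigma_{n-i})-(1-1/b_{n-i})|Z_i|^2\right].
$$

The summands on the right are independent and do not involve the inputs. Each $|Z_i|^2$ is exponential with mean one, so $E[R^s1_{\Gamma_n}]\le e^{sI_n}$. Also $E[R^{-1}1_{\Gamma_n}]\le Q_n[\phi_n=m]$. Hölder's inequality now yields

$$
\Pr[\Gamma_n]\le E[R^s1_{\Gamma_n}]^{\frac1{1+s}}\,E[R^{-1}1_{\Gamma_n}]^{\frac s{1+s}}\le\left(e^{I_n}Q_n[\phi_n=m]\right)^r .
$$

Substituting into (10), we obtain for every history

$$
\Pr[\text{success}]\le\frac{E[\xi]}{\mathcal E}+v_m,\qquad v_m=\sum_{n\ge1}e^{-an}\min\left\{1,\left(e^{I_n}Q_n[\phi_n=m]\right)^r\right\}. \tag{11}
$$

The average of $Q_n[\phi_n=m]$ over $m$ is at most $e^{-H}$. By concavity, the average of $v_m$ is at most $v$.

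**Step 3: all attempts.** If $T\le t$, one of the first $\lfloor t\rfloor$ attempts succeeds. Summing (11) over these attempts and averaging over $m$ gives

$$
\Pr[T\le t]\le E[J(T)]/\mathcal E+vt .
$$

Add Markov's inequality $\Pr[T>t]\le E[T]/t$ and take $t=\sqrt{E[T]/v}$. This proves (8), which is trivial if $E[T]=\infty$.

For (9), it suffices to consider integers $t\ge1$, because $T$ is a positive integer. Stop the scheme at time $t$, and add empty failed attempts so that there are exactly $t$ attempts. By (11), each attempt satisfies, given its history,

$$
E\left[1_{\text{failure}}\,e^{\xi/\mathcal E}\right]\ge\Pr[\text{failure}]+E[\xi]/\mathcal E\ge(1-v_m)^+ .
$$

The product of these $t$ random variables thus has mean at least $((1-v_m)^+)^t$. By (4), the product is at most $1_{\{T>t\}}e^{Pt/\mathcal E}$. Averaging over $m$ with Jensen's inequality gives (9). ∎

The next estimate is proved in the Appendix.

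**Lemma 2.** *Fix a real $y$ and let $\mathcal E=e^y\mathcal E^*$. The remaining parameters of Lemma 1 can be chosen so that (7) holds for all complex inputs and*

*(a) $v=o(1/\mathcal E^*)$, if $y<0$;*

*(b) $v=O\big(\exp(-h+\sqrt{2hy'})\big)$, if $y\ge0$, for any prescribed $y'>y$.*

**Theorem 1.** *For every $\varepsilon>0$ and all sufficiently large $H$, every scheme obeying the mean constraint (3) has*

$$
E[T]\ge(1-\varepsilon)D^* ,
$$

*and every scheme obeying the running constraint (4) has*

$$
\Pr[T>t]\ge e^{-(1+\varepsilon)t/D^*}\qquad\text{for all }t\ge0. \tag{12}
$$

*Proof.* Apply Lemma 2(a) with $y<0$ close to zero. For the first claim we may assume $E[T]\le D^*$, so that $vE[T]=o(1)$. Then (3) and (8) give $e^{-y}E[T]/D^*\ge1-o(1)$. The second claim follows from (9), since $P/\mathcal E-\ln(1-v)=(e^{-y}+o(1))/D^*$. ∎

### B. Transmission with a Power Ramp

An attempt reaches its $i$th symbol with probability about $e^{-ai}$, so a power proportional to $e^{ai}$ gives every symbol the same mean cost. At that power the $i$th symbol carries about $ai$ nats, and $n$ symbols carry about $an^2/2$ nats. This suggests a length close to $\nu$. We now make the argument precise.

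Let $V_n=(\pi n)^n/n!\le(\pi e)^n$ be the volume of the ball of radius $\sqrt n$ in $\mathbb C^n$. The following standard volume bound is proved in the Appendix.

**Lemma 3.** *For each $\eta>0$ there is a sequence $\delta_n\to0$ with the following property. Every bounded measurable $F\subset\mathbb C^n$ of volume at least $V_ne^{H+n(\eta-\kappa)}$ contains a code with $e^H$ words and maximal error probability at most $\delta_n$ on the uninterrupted channel.*

A code of length $n$ is used in *rounds*. In each round the SU waits for the next integer time, senses periodically until the channel is reported free, and sends the codeword. The receiver decodes only after symbol $n$.

The *eager* scheme runs the rounds back to back. The *paced* scheme first pauses for time $B/P$, where $B$ bounds the codeword energy. It also pauses for time $\xi/P$ after each failed attempt that used energy $\xi$.

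**Lemma 4.** *Suppose that the code has maximal error probability $\delta<1$ and that every codeword satisfies*

$$
\sum_{i=1}^nce^{a(n-i)}|x_i|^2\le\mathcal E,\qquad\sum_{i=1}^n|x_i|^2\le B. \tag{13}
$$

*Then the paced scheme obeys (4). For any packet value and initial PU state, both schemes satisfy*

$$
E[J(T)]\le\frac{\mathcal E}{1-\delta},\qquad E[T]\le\bar T,\qquad\Pr[T>4j\bar T]\le2^{-j}\quad(j=1,2,\dots),
$$

*where $\bar T$ is respectively*

$$
\bar T_{\rm eager}=\frac{Ke^{an}}{1-\delta},\qquad\bar T_{\rm paced}=\frac BP+\frac{Ke^{an}+\mathcal E/P}{1-\delta},\qquad\text{with }K=1+\mu+\frac{T_s}{(1-\beta)(1-p_e)} .
$$

*Proof.* When a paced attempt opens at time $t_0$, the earlier pauses total $(B+J(t_0))/P\le t_0$. The attempt uses at most $B$, so (4) holds.

Whatever its state at one sensing instant, the PU is off at the next with probability at least

$$
1-\beta=\frac{\mu}{\lambda+\mu}\left(1-e^{-(1/\lambda+1/\mu)T_s}\right).
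$$

Given the past, a round therefore has mean duration at most $K$, excluding its pause. Its mean energy is $\sum_ice^{-ai}|x_i|^2\le e^{-an}\mathcal E$. It succeeds with probability at least $(1-\delta)e^{-an}$, so the mean number of rounds is at most $e^{an}/(1-\delta)$. Summing over rounds gives the bounds on the means.

From any instant before delivery, the mean remaining time given the past is at most $n+T_s+\bar T$. This is at most $2\bar T$, since $n+T_s\le Ke^{an}$. Repeated use of Markov's inequality gives the tail bound. ∎

**Lemma 5.** *Fix $0<y'<y$ and let $\mathcal E=e^y\mathcal E^*$. For large $H$ there are codes with $e^H$ words that satisfy (13), with*

$$
an\le h-\sqrt{2hy'},\qquad B=O(\mathcal E^*/\nu),\qquad\delta=o(1).
$$

*Proof.* Take $n=\lfloor\nu-\sqrt{2\nu y'/a}\rfloor$. Then $an\le h-\sqrt{2hy'}$, $n\sim\nu$, and $\frac a2(\nu-n)^2=y'n+o(n)$. Let $F_0$ be the ellipsoid defined by the first inequality of (13). By (5),

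$$
\ln\frac{\operatorname{vol}F_0}{V_n}=n\ln\frac{\mathcal E}{cn}-\frac{an(n-1)}2=H-\frac a2(\nu-n)^2+n\left(y-\kappa+\ln\frac\nu n\right).
$$

This equals $H+n(y-y'-\kappa)+o(n)$.

For a uniform point of $F_0$, the $n$ terms $ce^{a(n-i)}|x_i|^2$ have the same mean, which is at most $\mathcal E/n$. The mean power is thus proportional to $e^{ai}$, and the mean energy is at most $\mathcal E/(cn(1-e^{-a}))$. Let $B$ be twice this bound. By Markov's inequality, the points of energy at most $B$ fill at least half of $F_0$. Apply Lemma 3 to that set with $\eta=(y-y')/2$. ∎

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $H$, there is a scheme with imperfect periodic sensing that obeys (4) and has $E[T]\le(1+\varepsilon)D^*$. Hence, with no peak limit, the infimum of $E[T]$ under either (3) or (4) is $(1+o(1))D^*$.*

*Proof.* Use the paced scheme with the code of Lemma 5. Both $B$ and $e^{an}$ are $O(\mathcal E^*/\nu)$, so $\bar T_{\rm paced}=(e^y+o(1))D^*$. Take $y$ small. The matching lower bound is Theorem 1. ∎

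In this scheme the pauses dominate the time spent sensing and transmitting. This explains why $\lambda$, $T_s$ and $p_e$ are absent from (2).

*Illustration.* The following figures are not used in any proof. They rest on the approximation of [2] that a unit of time carries $\ln(1+\mathrm{SNR})$ nats. Take no fading, $P=1$ and $H=8\mu$. Constant power needs about $10^5$ attempts and energy $10^5\mu$ on average. The ramp $e^{t/\mu}-1$ finishes at $t=4\mu$. It needs $e^4\approx55$ attempts and energy $(3e^4+1)\mu\approx165\mu$, with a peak about 17 dB above $P$.

### C. Distribution and Random Packet Size

The tail bound (12) determines the limiting distribution of every asymptotically optimal scheme under the running constraint.

**Corollary 1.** *For any sequence of schemes obeying (4) with $E[T]/D^*\to1$, the ratio $T/D^*$ converges in distribution to the exponential law of mean one.*

*Proof.* By (12), the survival function of $T/D^*$ is at least $e^{-(1+o(1))t}$. Its integral is $1+o(1)$, so it converges to $e^{-t}$ in $L^1$. Monotonicity gives pointwise convergence. ∎

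**Corollary 2.** *Let the size $H$ be random and known at both ends, and let $k>0$. Some scheme obeying (4) has $E[T^k]<\infty$ if and only if*

$$
E\left[H^{k/2}\exp\left(k\sqrt{2H/\mu}\right)\right]<\infty .
$$

*A single scheme works for all such $k$.*

*Proof.* For large $H$, (12) gives $E[T^k\mid H]\ge\Gamma(k+1)(D^*/2)^k$. For the scheme of Theorem 2, the tail bound in Lemma 4 gives $E[T^k\mid H]=O((D^*)^k)$. Smaller packets are padded to a fixed size. ∎

In particular, all EDT moments can be made finite when the packet size has an exponential tail. At constant power, by contrast, averaging (1) over an exponential size gives infinity once the mean size reaches $\mu C_{\rm erg}$.

### D. Limited Peak Power

Now impose $|X_i|^2\le e^\ell$ as well. If $\ell$ is fixed, the mean EDT remains exponential in $H$. Indeed, (7) holds for every $\mathcal E$ with $\sigma_j=e^\ell$ and $u_n=n$. Then $I_n=O(n)$ and $v\le e^{-\Omega(H)}$, and letting $\mathcal E\to\infty$ in (8) gives $E[T]\ge1/(4v)$. For a growing limit we obtain the exact exponent.

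**Theorem 3.** *Let $\ell=\ell(H)\to\infty$ with $\ell\le\sqrt{2H/\mu}$. Under the peak limit $e^\ell$ and either (3) or (4),*

$$
\ln\inf E[T]=(1+o(1))\left(\frac{H}{\mu\ell}+\frac\ell2\right).
$$

*Proof.* Put $z=H/(\mu\ell)+\ell/2$, so that $\ell\le h\le z=o(H)$. The function

$$
\Phi(u)=\mu\int_0^u\min(\ell,t)\,dt
$$

is convex, with $\Phi(0)=0$ and $\Phi(z)=H$. Fix $\varepsilon\in(0,1/2)$.

For the lower bound, let $z'=(1-\varepsilon)z$ and apply Lemma 1 with

$$
s=1,\qquad\mathcal E=e^{z'},\qquad\sigma_j=\min(e^\ell,\mathcal E/w_j),\qquad u_n=n+1 .
$$

Condition (7) holds because $1/\sigma_j\le e^{-\ell}+w_j/\mathcal E$. Since $w_j\ge(c-1)e^{aj}$, (6) gives $\Lambda_1(\sigma_j)\le\min\{\ell,(z'-aj)^+\}+O(1)$. For $n\le\mu z$ it follows that

$$
I_n\le\ell+\Phi(z')+O(n)\le(1-\varepsilon)H+o(H).
$$

These $n$ contribute $O(e^{-\varepsilon H/3})$ to $v$, and larger $n$ contribute $O(e^{-z})$. Thus $v=O(e^{-z})$. If $E[T]\le e^{(1-2\varepsilon)z}$, then under (3) both terms on the left of (8) tend to zero, which is impossible.

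For the upper bound, take $n=\lceil(1+\varepsilon)\mu z\rceil$ and

$$
F=\{x\in\mathbb C^n:\ |x_i|^2\le\min(e^\ell,e^{ai})\text{ for all }i\}.
$$

Its volume is at least $\pi^ne^{\Phi(an)}\ge\pi^ne^{(1+\varepsilon)H}$. Since $n\to\infty$ and $n=o(H)$, Lemma 3 applies with $\eta=1$. Condition (13) holds with $\mathcal E=B=cne^{an}$. The paced scheme then has $\ln E[T]\le(1+\varepsilon)z+O(\ln z)$. ∎

The choice $\ell=h$ recovers the exponent of (2). Halving this peak level in decibels raises the exponent by one quarter.

## IV. Application to Secondary Queuing Analysis

In this section, independent packets of size $H$ arrive as a Poisson process with mean spacing $\psi$. They join an initially empty first-in-first-out queue and are served one at a time under the rules of Section II. The transmitter may also use the state of the queue, and there is no peak limit.

Let $J_k$ be the energy spent on packet $k$, and let $D_k$ be the time from its arrival to its delivery. In place of (3) and (4), we impose the long-run power constraint

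$$
\limsup_{N\to\infty}\frac1N\sum_{k=1}^NE[J_k]\le P\psi. \tag{14}
$$

The mean delay is $\bar D=\limsup_N\frac1N\sum_{k\le N}E[D_k]$.

**Theorem 4.** *Let $H\to\infty$ with $\rho=D^*/\psi$ fixed, and consider all schemes obeying (14).*

*(a) If $\rho>1$, then for all large $H$ every such scheme has $\bar D=\infty$.*

*(b) If $0<\rho<1$, then, with $h=\sqrt{2H/\mu}$,*

$$
\ln\inf\bar D=h-(1+o(1))\sqrt{2h\ln(1/\rho)} .
$$

The delay in (b) is smaller than $D^*$. This is possible because (14) lets the SU count the time during which its queue is empty towards the power budget. We prove the theorem in the next two subsections.

### A. Service Time Bound

Let $S_k$ be the time that packet $k$ spends at the head of the queue. Inequality (11) holds after any history, even given all arrival times and all other packets. Hence (8) holds with $J_k$ and $S_k$ in place of $J(T)$ and $T$.

Choose $y>\ln(1/\rho)$ and $\mathcal E=e^y\mathcal E^*$. Average (8) over $k$, using the concavity of the square root and $P\psi=\mathcal E^*/\rho$. This gives

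$$
\liminf_{N\to\infty}\frac1N\sum_{k=1}^NE[S_k]\ge\frac{(1-e^{-y}/\rho)^2}{4v}. \tag{15}
$$

If $\rho>1$, we can take $y<0$. By Lemma 2(a), the right side of (15) exceeds $2\psi$ for large $H$. Packet $N$ departs no earlier than $S_1+\dots+S_N$, and its mean arrival time is $N\psi$. Thus $E[D_N]\to\infty$, which proves (a).

If $\rho<1$, then $D_k\ge S_k$, (15) and Lemma 2(b) give

$$
\ln\bar D\ge h-\sqrt{2hy'}-O(1)
$$

for every fixed $y'>\ln(1/\rho)$. This is the lower bound in (b).

### B. Queuing Delay

For the upper bound, fix $0<y'<y<\ln(1/\rho)$. Serve every packet by the eager scheme with the code of Lemma 5. By Lemma 4, $E[J_k]\le e^y\mathcal E^*/(1-\delta)\le P\psi$ for large $H$, so (14) holds. Also

$$
\bar T=\bar T_{\rm eager}=O\left(e^{h-\sqrt{2hy'}}\right)=o(\psi).
$$

Given the arrival process and the earlier service times, $\Pr[S_k>4j\bar T]\le2^{-j}$ for every $j$. Successive quantile coupling therefore gives $S_k\le4\bar TU_k$, where the $U_k$ are i.i.d. geometric variables on $\{1,2,\dots\}$ with parameter $1/2$, independent of the arrivals.

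Delays in a first-in-first-out queue are monotone in the service times. The dominating M/G/1 queue has mean service time $8\bar T$ and second moment $96\bar T^2$. The Pollaczek–Khinchine formula gives

$$
\bar D\le8\bar T+\frac{96\bar T^2}{2(\psi-8\bar T)}=O(\bar T).
$$

Since $y'$ can be arbitrarily close to $\ln(1/\rho)$, this completes the proof of Theorem 4. ∎

## V. Conclusion

For Markov primary traffic and a Gaussian channel with i.i.d. fading, we determined the minimum mean EDT of a long non-work-preserving packet under an average power constraint, up to a factor $1+o(1)$. Raising the power during each attempt replaces the exponential growth in $H$ by $\sqrt H\exp\sqrt{2H/\mu}$. Output feedback, causal knowledge of the fading at the transmitter and ideal sensing do not improve even the leading constant. The gain requires a peak power that grows with the packet size, and Theorem 3 gives the tradeoff between the two. The quantity $D^*$ also sets the asymptotic stability threshold of the secondary queue.

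## Appendix

### A. Proof of Lemma 2

Fix $y'>y$, choosing $y'<0$ in case (a). Set $\sigma_j=\mathcal E/(\nu w_j)$ and $u_n=\nu$, so that (7) holds. By (5),

$$
\ln\sigma_j=a\left(\nu-j-\tfrac12\right)+y-\kappa-\ln\left(1-e^{-aj}/c\right). \tag{16}
$$

The last term is summable in $j$ and does not depend on $H$. Also $\sigma_{j+1}\le e^{-a}\sigma_j$.

By dominated convergence,

$$
\lim_{\sigma\to\infty}\big(\Lambda_s(\sigma)-\ln\sigma\big)=\frac1s\ln E[g^s]-\frac1s\ln(1+s),
$$

and the right side tends to $\kappa-1$ as $s\downarrow0$. We can thus fix $s$ and $\sigma^\circ$, independent of $H$, such that

$$
\Lambda_s(\sigma)\le\ln\sigma+\kappa-1+(y'-y)\qquad\text{for }\sigma\ge\sigma^\circ. \tag{17}
$$

By (16), the number of indices with $\sigma_j\ge\sigma^\circ$ is $N=\nu+O(1)$. By (6), $\Lambda_s(\sigma)\le2\sigma$ for every $\sigma$. The remaining indices therefore contribute at most $2\sigma^\circ/(1-e^{-a})$ to $I_n$. With $k=\min(n,N)$, (16) and (17) give, uniformly in $n$,

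$$
\begin{aligned}
I_n&\le\nu+\sum_{j=0}^{k-1}\left[a\left(\nu-j-\tfrac12\right)+y'-1\right]+O(1)\\
&=H+y'\nu-\frac a2(\nu-k)^2+(1-y')(\nu-k)+O(1).
\end{aligned}
$$

Complete the square and use $k\le n$. For some constant $C>0$ independent of $H$ and $n$, we obtain

$$
H-I_n\ge\frac a2\left[(\nu-C-n)^+\right]^2-y'\nu-C. \tag{18}
$$

We also use the estimate

$$
\sum_{n\ge1}\exp\left(-an-\frac{ra}2\left[(n_0-n)^+\right]^2\right)=O(e^{-an_0}), \tag{19}
$$

which is uniform in the real number $n_0$. After factoring out $e^{-an_0}$, the terms with $n\ge n_0$ form a geometric series and the others form a Gaussian series.

In case (a), (18) and (19) with $n_0=\nu-C$ give $v=O(e^{ry'\nu}e^{-a\nu})$. Since $y'<0$ and $\mathcal E^*=O(\nu e^{a\nu})$, we have $v\mathcal E^*\to0$.

In case (b), take $n_0=\nu-C-\sqrt{2(y'\nu+C)/a}$. For $n\le n_0$, (18) gives $H-I_n\ge\frac a2(n_0-n)^2$. For $n>n_0$, bound the minimum in the definition of $v$ by one. Then (19) gives $v=O(e^{-an_0})$, and $an_0=h-\sqrt{2hy'}-O(1)$. ∎

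### B. Proof of Lemma 3

Draw $2e^H$ words independently and uniformly from $F$. Say that a word $x$ *passes* if

$$
\sum_{i=1}^n|Y_i-G_ix_i|^2\le ne^{\eta/3}.
$$

The decoder outputs a codeword if it is the only one that passes.

By the weak law of large numbers, with probability tending to one the transmitted word passes and $\prod_ig_i\ge e^{n(\kappa-\eta/3)}$. This probability depends on neither $F$ nor $H$. On this event, the set of passing words has volume

$$
\frac{V_ne^{n\eta/3}}{\prod_ig_i}\le V_ne^{n(2\eta/3-\kappa)} .
$$

The other codewords are independent of $(Y^n,G^n)$, so the probability that any of them passes is at most $2e^{-n\eta/3}$. Some codebook therefore has average error probability $o(1)$, uniformly in $F$ and $H$. Keeping its better half gives $e^H$ words whose maximal error probability is at most twice this average. ∎
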